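# Window Length Threshold of Low-Degree Semi-Blind Source Separation for Digital Communication Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the data window needed to separate $p$ digital communication signals depends on the number $k$ of pilot symbols, for receivers that are low-degree polynomials of the data. The sources are i.i.d. (e.g., QAM), the channel is a uniformly random unitary matrix, and the Gaussian noise has a fixed positive level. For $k=p^\alpha$ with $0<\alpha<1$, we show that the threshold window length is $\min\{p^2,p^3/k^2\}$, up to a factor $p^{o(1)}$. Above the threshold, a polynomial-time receiver of degree $O(\log^2p)$ learns the channel. Below it, every receiver whose degree is at most a small power of $p$ asymptotically does no better than outputting zero. This holds for every pilot design of polynomially bounded power. For such receivers, fewer than $\sqrt p$ pilots therefore leave the window length exponent unchanged.**

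***Index Terms*—Blind source separation (BSS), independent component analysis, low-degree polynomials, multiple-input multiple-output (MIMO) systems, pilot design, semi-blind estimation.**

## I. Introduction

A receiver that separates co-channel users has to learn the channel before the channel changes. The length of the data window is therefore a basic resource in blind source separation (BSS).

In [1], Erdogan gave a deflationary algorithm that minimizes the peak of the separator output, and proved its global convergence for digital communication signals. The proof assumes that the sample peak equals the ensemble peak for every separator. This requires a window that is exponentially long in the number $p$ of sources. The simulations in [1], which include QAM sources over a random unitary channel with white noise, succeed with far shorter windows. The same reference stresses the value of short bursts on time-varying links. This raises the question of how short a burst can be in that model.

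Without training, $p^2$ is a recurring answer. The analytical constant modulus algorithm [2] uses about $p^2$ samples. Auddy and Yuan [3] showed that $O(p)$ samples suffice with unlimited computation, and gave an efficient method for about $p^2$ samples. They also gave a nearly quadratic lower bound for estimators of degree $O(\log p)$, for the worst column of the channel and the worst source distribution in a moment class. Quadratic barriers are also known for finding one non-Gaussian direction among Gaussian ones [4], [5].

Practical bursts contain pilots. With $p$ pilots, the channel can be estimated by training alone [6]. Semi-blind methods combine pilots with unknown data. They have been studied through Cramér–Rao bounds [7], [8], and through message passing when all dimensions are proportional [9]. Side information is also known to help power iteration in rank-one tensor estimation [10]. These results do not say which window length an efficient receiver needs when the number $k$ of pilots is much smaller than $p$.

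In this paper, we answer this question for low-degree polynomial receivers in the noisy random unitary model. The threshold, up to a factor $p^{o(1)}$, is

$$\min\{p^2,\;p^3/k^2\}.\tag{1}$$

Both directions are proved within the same class of receivers. The lower bound holds for the actual constellation, with every source non-Gaussian. It applies to the average channel error and to the average symbol error. It allows any pilot matrix of polynomially bounded norm and arbitrary processing of the received pilots.

Low-degree polynomials are a standard model of efficient estimation, since they can express power iterations and approximate many spectral and message passing methods [11]. They do not capture all efficient algorithms [12], [13]. Our lower bound is a theorem about this class only. In particular, it does not cover the peak search of [1].

The algorithm combines the cumulant operator of Cardoso and Souloumiac [14] with power iteration on fresh batches, as in [15]. The lower bound starts from the cumulant bound of Schramm and Wein [11]. The difficulty is that the channel has $p$ mutually dependent columns, all coupled to the pilots. We handle this with the Schwinger–Dyson equation of the unitary group (see [16]) and a graph sum estimate in the style of Mingo and Speicher [17]. Tensor networks were used for other invariant low-degree problems in [18].

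Section II gives the setup and the main results. Section III describes the algorithm, and Section IV analyzes its convergence. The lower bound is proved in Section V. Section VI contains examples, and Section VII is the conclusion.

## II. Semi-Blind Separation Setup for Digital Communication Signals

We use the following setup throughout.

- The source symbols $s_l(n)$, for $1\le l\le p$ and $1\le n\le\Omega$, are independent copies of a bounded complex random variable $s$. We assume that $E|s|^2=1$ and that $js$ has the same distribution as $s$, where $j^2=-1$. We write $\kappa=E|s|^4-2$. Equiprobable square QAM constellations satisfy these conditions, with $\kappa<0$.
- The channel $\mathbf Q=[\mathbf q_1\ \cdots\ \mathbf q_p]$ is a Haar (uniformly) distributed unitary matrix, independent of the sources.
- The pilots form a known $p\times k$ matrix $\mathbf S_0$, with $1\le k\le p$. The receiver observes
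$$\mathbf Y_0=\mathbf Q\mathbf S_0+\sigma\mathbf Z_0,\qquad \mathbf y(n)=\mathbf Q\mathbf s(n)+\sigma\mathbf z(n).\tag{2}$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$ and independent of everything else. The level $\sigma>0$ and the distribution of $s$ are fixed and known.
- A receiver has *degree $D$*, where $D\ge1$, if for each fixed $\mathbf Y_0$ its outputs are polynomials of total degree at most $D$ in the entries of the $\mathbf y(n)$ and their conjugates. The coefficients may be arbitrary measurable functions of $\mathbf Y_0$ and of independent random variables.

The channel and symbol errors are

$$\mathcal E_{\rm ch}=\frac1p\sum_iE\|\hat{\mathbf q}_i-\mathbf q_i\|^2,\qquad \mathcal E_{\rm sym}=\frac1{p\Omega}\sum_{i,n}E|\hat s_i(n)-s_i(n)|^2.$$

The zero output has $\mathcal E_{\rm ch}=\mathcal E_{\rm sym}=1$. The best linear receiver with a known channel has $\mathcal E_{\rm sym}=\sigma^2/(1+\sigma^2)$.

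The norm $\|\mathbf S_0\|$ is the spectral norm, $\mathbf e_i$ is a standard basis vector, and $\mathbf a\cdot\mathbf b=\mathbf a^T\mathbf b$. Unless stated otherwise, constants depend only on $\sigma$ and the distribution of $s$.

*Theorem 1 (Threshold):* Let $\kappa\ne0$. Fix $0<\alpha<1$, $\beta>0$ and $A\ge1$. Let $k=\lceil p^\alpha\rceil$, $\Omega=\lceil p^\beta\rceil$ and $p\to\infty$, and define

$$\beta^*=\min\{2,\;3-2\alpha\}.$$

1. If $\beta>\beta^*$, there are pilots with unit-magnitude entries and a polynomial-time receiver of degree $O(\log^2p)$ for which $\mathcal E_{\rm ch}\to0$ and $\mathcal E_{\rm sym}\to\sigma^2/(1+\sigma^2)$.
2. If $\beta<\beta^*$, fix $0<\delta<\min\{1/3,\,1-\alpha,\,2-\beta\}$. For all pilots with $\|\mathbf S_0\|\le p^A$ and all receivers of degree at most $p^\delta$, both errors are at least $1-o(1)$.

Theorem 1 follows by substitution from the next two results.

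*Theorem 2 (Achievability):* Let $\kappa\ne0$ and $0<\varepsilon<1$. There is a constant $C_\varepsilon$ with the following property. If $p\ge C_\varepsilon$ and

$$k\ge C_\varepsilon\log^4p,\qquad \Omega\ge C_\varepsilon\min\{p^2,p^3/k^2\}\log^3p,$$

then the scheme of Section III has $\mathcal E_{\rm ch}\le\varepsilon$ and $|\mathcal E_{\rm sym}-\sigma^2/(1+\sigma^2)|\le\varepsilon$. This holds for every fixed unitary $\mathbf Q$.

*Theorem 3 (Converse):* Let $A\ge1$ and $0<\varepsilon<1$. There is a constant $c_{A,\varepsilon}>0$ with the following property. Put

$$\rho=\frac{k\log p}{p}+\sqrt{\frac Dp}.$$

If $D\rho\le c_{A,\varepsilon}$ and $\Omega\rho^2\le c_{A,\varepsilon}\,p$, then for all pilots with $\|\mathbf S_0\|\le p^A$, every receiver of degree $D$ has $\mathcal E_{\rm ch}\ge1-\varepsilon$ and $\mathcal E_{\rm sym}\ge1-\varepsilon$.

## III. Pilot-Initialized Separation Algorithm

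We take $\mathbf S_0$ to consist of $k$ distinct columns of the $p\times p$ Fourier matrix with unit-magnitude entries. We choose them so that all off-diagonal entries of $\mathbf S_0\mathbf S_0^H/k$ have magnitude at most $1/2$.

Such a choice exists under the assumptions of Theorem 2. These entries depend only on the difference of their indices modulo $p$. Hoeffding's inequality for sampling without replacement [19], applied to their real and imaginary parts, shows that a random choice fails with probability at most $4pe^{-k/18}$.

Let $v=1+\sigma^2$. For a batch $\mathcal B$ of $N$ samples, define a linear map on $p\times p$ matrices by

$$\mathcal K_{\mathcal B}(\mathbf M)=\frac1{\kappa N}\sum_{\mathbf y\in\mathcal B}\Big[(\mathbf y^H\mathbf M\mathbf y-v\operatorname{tr}\mathbf M)(\mathbf y\mathbf y^H-v\mathbf I)-v^2\mathbf M\Big].\tag{3}$$

Put $T=\lceil2\log_2p\rceil$. Put $L=1$ if $k\ge\sqrt p$, and $L=\lceil\log_2p\rceil+1$ otherwise. From each half of the window, take $LT$ disjoint batches $\mathcal B_{t,h}$ of size $N=\lfloor\Omega/(2LT)\rfloor$. For each source $i$ and each half, proceed as follows.

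- Correlate with the pilot sequence:
$$\mathbf g=\mathbf Y_0\mathbf S_0^H\mathbf e_i/k,\qquad \mathbf u_0=\mathbf g.$$
- For $t=1,\dots,T$, compute
$$\mathbf M_t=\mathcal K_{\mathcal B_{t,L}}\circ\cdots\circ\mathcal K_{\mathcal B_{t,1}}(\mathbf g\mathbf g^H),\qquad \mathbf u_t=\mathbf M_t\mathbf u_{t-1}.\tag{4}$$
- Set $\hat{\mathbf q}_i=\mathbf u_T$. For $n$ in the other half, set $\hat s_i(n)=\hat{\mathbf q}_i^H\mathbf y(n)/v$.

Either half supplies the channel estimate. There is no normalization step, so the receiver has degree $4LT+1=O(\log^2p)$. It uses $O(\Omega p^3)$ arithmetic operations.

## IV. Convergence Analysis of the Separation Algorithm

In this section, we prove Theorem 2. The algorithm commutes with unitary changes of the receiver coordinates, so we may take $\mathbf Q=\mathbf I$. The entries of $\mathbf y$ are then independent, with

$$Ey_l=Ey_l^2=0,\qquad E|y_l|^2=v,\qquad E|y_l|^4=2v^2+\kappa.$$

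The entries of $\mathbf y\mathbf y^H-v\mathbf I$ are uncorrelated. Their variance is $v^2$ off the diagonal and $v^2+\kappa$ on it. Hence $E\mathcal K_{\mathcal B}(\mathbf M)=\operatorname{diag}(\mathbf M)$, the diagonal part of $\mathbf M$.

Independent centered entries with bounded eighth moments satisfy $E|\mathbf y^H\mathbf M\mathbf y-v\operatorname{tr}\mathbf M|^4\le C\|\mathbf M\|_F^4$ [20, Lemma B.26]. By the Cauchy–Schwarz inequality, the zero-mean error $\boldsymbol\Xi=\mathcal K_{\mathcal B}(\mathbf M)-\operatorname{diag}(\mathbf M)$ therefore satisfies

$$E|\operatorname{tr}(\mathbf F^H\boldsymbol\Xi)|^2\le\eta\|\mathbf F\|_F^2\|\mathbf M\|_F^2,\qquad\eta=C/N,\tag{5}$$

for all fixed $\mathbf F$ and $\mathbf M$.

*The initial vector.* We have $\mathbf g=\mathbf a+\sigma\mathbf z/\sqrt k$, where $\mathbf z\sim\mathcal{CN}(0,\mathbf I)$, $a_i=1$, $|a_l|\le1/2$ for $l\ne i$, and $\|\mathbf a\|^2=p/k$. Put $\theta=\varepsilon/(16T)$. Outside an event of probability at most $pe^{-k\theta^2/\sigma^2}+e^{-cp}$,

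$$|g_i-1|\le\theta,\qquad|g_l|\le0.6\ \ (l\ne i),\qquad\|\mathbf g\|^2\le Cp/k.\tag{6}$$

We first condition on such a $\mathbf g$, and write $\boldsymbol\Delta=\operatorname{diag}(\mathbf g\mathbf g^H)$.

*The matrices $\mathbf M_t$.* They are independent and have mean $\boldsymbol\Delta$. We claim that, for every fixed $\mathbf u$ and every $l$,

$$E\big|((\mathbf M_t-\boldsymbol\Delta)\mathbf u)_l\big|^2\le\nu\Big(|u_l|^2+\frac{\|\mathbf u\|^2}p\Big),\qquad\nu=\frac CN\min\Big\{p^2,\frac{p^3}{k^2}\Big\}.\tag{7}$$

For $L=1$, this follows from (5) and $\|\mathbf g\mathbf g^H\|_F^2\le Cp^2/k^2$.

For $L>1$, the assumption on $\Omega$ gives $\eta p^2\le1/4$. Let $\boldsymbol\Xi_h$ be the error made in the $h$th application of (3). The matrix after $h\ge1$ applications is

$$\boldsymbol\Delta+\sum_{h'<h}\operatorname{diag}(\boldsymbol\Xi_{h'})+\boldsymbol\Xi_h.\tag{8}$$

The errors are martingale differences, so these terms are orthogonal. Let $\varphi_h$ be the mean squared Frobenius norm of (8). Put $\varphi_0=\|\mathbf g\|^4\le2p^2$ and $\Sigma=\sum_{h=0}^{L-1}\varphi_h$. By (5),

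$$\varphi_h\le2p+\eta p\Sigma+\eta p^2\varphi_{h-1},\qquad1\le h<L.$$

Summing and using $L\le p$ gives $\Sigma\le4p^2+\Sigma/2$, so $\Sigma\le8p^2$. It follows that $\varphi_h\le4p+\varphi_{h-1}/4$, and hence $\varphi_{L-1}\le8p$. By (5) and (8), the left side of (7) is at most $\eta\Sigma|u_l|^2+\eta\varphi_{L-1}\|\mathbf u\|^2$. This proves (7).

*The vectors $\mathbf u_t$.* For $C_\varepsilon$ large, $T\nu\le\varepsilon/100$. Let $\pi_t=E|u_{t,i}|^2$ be the power of the desired component, and let $\chi_t=\sum_{l\ne i}E|u_{t,l}|^2$ be the interference power. By (6) and (7),

$$\pi_t\le(1+5\theta+2\nu)\pi_{t-1}+\nu\chi_{t-1}/p,\qquad \chi_t\le\chi_{t-1}/2+\nu\pi_{t-1}.$$

Thus $\pi_t+\chi_t/p$ starts below $2$ and grows by a factor of at most $1+5\theta+3\nu$ per step. It stays below $4$ for $t\le T$. Consequently $\chi_T\le1/p+8\nu$.

Each step multiplies the variance of $u_{t,i}$ by at most $1+5\theta$ and adds at most $8\nu$. The final variance is therefore at most $16T\nu$. The mean $Eu_{T,i}=|g_i|^{2T}g_i$ is within $6T\theta$ of $1$. Altogether,

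$$E\big[\|\mathbf u_T-\mathbf e_i\|^2\,\big|\,\mathbf g\big]\le1/p+24T\nu+36T^2\theta^2\le1/p+\varepsilon/2.$$

*The exceptional event.* For any $\mathbf g$, (5) gives

$$E\|\mathbf M_t\|_F^2\le(1+\eta p^2)^L\|\mathbf g\|^4\le Cp^2\|\mathbf g\|^4.$$

Hence $E[\|\mathbf u_T\|^2\mid\mathbf g]\le(Cp^2)^T\|\mathbf g\|^{4T+2}$. The root mean square of this bound over $\mathbf g$ is $e^{O(\log^2p)}$. Since $k\ge C_\varepsilon\log^4p$, the Cauchy–Schwarz inequality shows that the failure of (6) contributes $o(1)$. Therefore $\mathcal E_{\rm ch}\le\varepsilon$.

Finally, $\hat{\mathbf q}_i$ is independent of the other half of the window, so

$$E|\hat s_i(n)-s_i(n)|^2=\big(\sigma^2+E\|\hat{\mathbf q}_i-\mathbf q_i\|^2\big)/v.$$

This proves Theorem 2. ∎

## V. Lower Bound Analysis for Polynomial Receivers

We first treat a receiver that knows the channel exactly on a subspace that is not aligned with any one source. Section V-E reduces arbitrary pilots to this case.

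*Proposition 1:* Let $\mathbf P$ be an orthogonal projection matrix with $P_{ll}\le\mu$ for all $l$. Let $\mathbf Q=\mathbf P+\mathbf U$, where $\mathbf U$ is Haar unitary on $\ker\mathbf P$ and zero on the range of $\mathbf P$. Put $\omega=\mu+\sqrt{D/p}$. There are constants $c,C>0$ such that, if

$$D\omega\le c,\qquad\Omega\omega^2\le cp,\tag{9}$$

then all polynomial estimators of degree at most $D$ in the data satisfy

$$E\|\hat{\mathbf q}_i-\mathbf q_i\|^2\ge1-C\omega,\qquad E|\hat s_i(n)-s_i(n)|^2\ge1-C\omega$$

for every $i$ and $n$.

We take $c$ small. Then (9) implies $D\mu\le1$ and $D^3\le c^2p$. We may assume $\Omega\ge p$, because extra samples can be ignored and $\Omega=p$ satisfies (9). Write

$$\mathbf q_l=\mathbf b_l+\mathbf r_l,\qquad\mathbf b_l=\mathbf P\mathbf e_l,\qquad\mathbf r_l=\mathbf U\mathbf e_l.$$

### A. Reduction to a Power Series

For $\mathbf a\in\mathbb C^p$, put $\mathbf a^+=(\mathbf a,\mathbf 0)$ and $\mathbf a^-=(\mathbf 0,\bar{\mathbf a})$ in $\mathbb C^{2p}$. Let $\mathbf x$ collect the vectors $(\mathbf y(n),\bar{\mathbf y}(n))/\sigma$. Let $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_\Omega)$ be a matching vector of formal variables.

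For a tensor-valued series $R=\sum_\gamma R_\gamma\boldsymbol\xi^\gamma$, in multi-index notation, define

$$\|R\|_d^2=\sum_{|\gamma|\le d}\gamma!\,\|R_\gamma\|_F^2.$$

For a polynomial, $\|R\|$ denotes the same norm without truncation. The next lemma is a complex form of the bound in [11, Theorem 2.2].

*Lemma 1:* Let $\boldsymbol\tau$ be a bounded random vector, and let $R=E[\boldsymbol\tau e^{\boldsymbol\xi\cdot\mathbf x}]/E[e^{\boldsymbol\xi\cdot\mathbf x}]$. Every polynomial $\mathbf f$ of degree at most $D$ satisfies

$$E\|\mathbf f(\mathbf x)-\boldsymbol\tau\|^2\ge E\|\boldsymbol\tau\|^2-\|R\|_D^2.$$

*Proof:* Comparing coefficients in $E[\boldsymbol\tau e^{\boldsymbol\xi\cdot\mathbf x}]=R\,E[e^{\boldsymbol\xi\cdot\mathbf x}]$ gives

$$E[\boldsymbol\tau\cdot\mathbf f]=\sum_{|\gamma|\le D}R_\gamma\cdot E[\partial^\gamma\mathbf f].$$

Integration by parts in the Gaussian noise gives $E[\partial^\gamma\mathbf f]=E[H_\gamma\mathbf f]$. Here the $H_\gamma$ are the complex Hermite polynomials of the noise. They are orthogonal, with $E|H_\gamma|^2=\gamma!$. Thus $|E[\boldsymbol\tau\cdot\mathbf f]|\le\|R\|_D(E\|\mathbf f\|^2)^{1/2}$. Apply this to $\bar{\mathbf f}$, which is also a polynomial in $\mathbf x$, and expand the squared error. ∎

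Define

$$\Psi(\zeta_+,\zeta_-)=\log Ee^{(\zeta_+s+\zeta_-\bar s)/\sigma},\qquad\psi=\Psi-\zeta_+\zeta_-/\sigma^2.$$

By the symmetry of $s$, the series $\psi$ has only terms of even degree $m\ge4$. Since $\Psi$ is analytic near zero, the magnitudes of its coefficients of degree $m$ sum to at most $B_0^m$, for some constant $B_0\ge1$. Put $B=4B_0$.

Because $\mathbf Q\mathbf Q^H=\mathbf I$, the quadratic part of $\log E[e^{\boldsymbol\xi\cdot\mathbf x}\mid\mathbf Q]$ does not depend on $\mathbf Q$. The remaining part is

$$\Phi=\sum_{n,l}\psi(\boldsymbol\xi_n\cdot\mathbf q_l^+,\ \boldsymbol\xi_n\cdot\mathbf q_l^-).$$

Write $\langle G\rangle=E[Ge^\Phi]/E[e^\Phi]$, understood as a formal series. For the targets $\mathbf r_i$ and $s_i(n)$, the series of Lemma 1 are

$$\langle\mathbf r_i\rangle\qquad\text{and}\qquad R^{(n)}=\sigma\big\langle(\partial_{\zeta_+}\Psi)(\boldsymbol\xi_n\cdot\mathbf q_i^+,\ \boldsymbol\xi_n\cdot\mathbf q_i^-)\big\rangle.\tag{10}$$

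### B. Norm Inequalities

For a tensor $X$, let $X[\boldsymbol\xi_n^h]$ denote its contraction with $\boldsymbol\xi_n$ in $h$ designated positions.

*Lemma 2:* Let $X$ and $Y_1,\dots,Y_\Omega$ be tensor-valued polynomials with $\deg X\le D-h$ and $\deg Y_n\le D-1$. Put $\Lambda_h^2=\Omega\,h!+D^{h+1}$. Then

$$\sum_n\|X[\boldsymbol\xi_n^h]\|^2\le\Lambda_h^2\|X\|^2,\tag{11}$$

$$\Big\|\sum_nY_n[\boldsymbol\xi_n]\Big\|^2\le D\sum_n\|Y_n\|^2,\tag{12}$$

$$\Big\|\sum_n\boldsymbol\xi_n\otimes Y_n\Big\|^2\le(2p+D)\sum_n\|Y_n\|^2.\tag{13}$$

Moreover, let $J_u$ insert the matrix $\mathbf I-\mathbf P$ into tensor positions $1$ and $u$. If $u$ ranges over at most $D$ positions, then

$$\Big\|\sum_uJ_uX_u\Big\|^2\le(p+D)\sum_u\|X_u\|^2.\tag{14}$$

*Proof:* In this norm, multiplication by a variable is adjoint to differentiation in that variable. If $f$ is homogeneous of degree $d$ in a group of variables, its gradient in that group has squared norm $d\|f\|^2$. Taking adjoints, with all variables in one group, gives (12).

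If $X$ is homogeneous of degree $d_n$ in each $\boldsymbol\xi_n$, the same argument gives

$$\|X[\boldsymbol\xi_n^h]\|^2\le(d_n+1)\cdots(d_n+h)\|X\|^2.$$

At most $D$ of the $d_n$ are nonzero, so (11) holds for such $X$. For each $n$, components with different degree sequences remain orthogonal after contraction. This proves (11) in general.

Let $\partial_{n,a}$ denote differentiation in the $a$th entry of $\boldsymbol\xi_n$. By the product rule, the left side of (13) equals

$$2p\sum_n\|Y_n\|^2+\sum_{n,n',a}(\partial_{n',a}Y_n,\ \partial_{n,a}Y_{n'}),$$

where $(\cdot,\cdot)$ is the inner product. By the Cauchy–Schwarz inequality, the second sum is at most $\sum_n\|\nabla Y_n\|^2\le D\sum_n\|Y_n\|^2$.

Finally, $J_u^*J_u$ is multiplication by $\operatorname{tr}(\mathbf I-\mathbf P)\le p$. For $u\ne u'$, the map $J_u^*J_{u'}$ moves one position and applies a projection to it, so its norm is at most $1$. This gives (14). ∎

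### C. Networks

We now introduce a family of tensors that is closed under integration by parts in $\mathbf U$.

A *network* has finitely many vertices, one of which is the *root*. The root carries the fixed index $i$. Every other vertex carries an index that is summed over $1,\dots,p$. Each vertex has ports marked $+$ or $-$, and every vertex other than the root has an even number of ports. A port at a vertex with index $l$ is of one of three kinds.

- A *slot* contributes the tensor factor $\mathbf r_l^\pm$.
- A *leg* contributes the tensor factor $\mathbf b_l^\pm$.
- An *edge end* is joined to a port of the opposite sign. An edge whose $+$ end has index $l$ and whose $-$ end has index $l'$ contributes the scalar $(\mathbf I-\mathbf P)_{l'l}$.

The value of the network is the sum over the indices of the product of these factors. We use the symbol $\mathcal N$ for both the network and its value.

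Networks without slots are deterministic. To bound them, we use an operator ordering argument as in [17], keeping track of the small diagonal of $\mathbf P$.

*Lemma 3:* Consider a connected multigraph with $V$ vertices, $e$ edges and no bridge. Give each vertex an index and a weight function of that index with magnitude at most $1$. Give each edge the factor $P_{ll'}$, where $l,l'$ are its end indices in a specified order. Fix the index of one vertex, and sum the product of all weights and factors over the other indices. The sum has magnitude at most $\mu^{e-V+1}$.

*Proof:* We use induction on $e$. If $V=1$, the bound follows from $P_{ll}\le\mu$.

Suppose $V\ge2$ and the graph has a loop or a cut vertex. Then it is the union of two connected bridgeless graphs with fewer edges that share exactly one vertex. Name them so that the first contains the fixed vertex. By induction, the second sums to a bounded function of the shared index, which can be absorbed into that vertex's weight after scaling. The quantities $e-V+1$ of the two graphs add, so the bound follows.

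Otherwise, choose an edge from the fixed vertex to a neighbor. By the $st$-numbering theorem [21], the vertices can be ordered with the fixed vertex first and this neighbor last, so that every other vertex has both an earlier and a later neighbor. Direct the chosen edge backward and all other edges forward. Every vertex then has an incoming and an outgoing edge.

Write $P_{ll'}=\bar{\mathbf b}_l\cdot\mathbf b_{l'}$. Consider a matrix whose $l$th column is a tensor product of $h\ge1$ factors $\mathbf b_l$ or $\bar{\mathbf b}_l$, in a fixed pattern. Its Gram matrix is an entrywise product of $h$ copies of $\mathbf P$ or $\bar{\mathbf P}$. For positive semidefinite matrices, Schur's inequality gives $\|\mathbf F\circ\mathbf G\|\le\|\mathbf F\|\max_lG_{ll}$. The matrix therefore has norm at most $\mu^{(h-1)/2}$.

A summed vertex of degree $d$ thus acts from its incoming to its outgoing edges as an operator of norm at most $\mu^{(d-2)/2}$. The whole sum is obtained by applying these operators in order, between vectors supplied by the fixed vertex. If that vertex has degree $d_0$, its vectors contribute at most $\mu^{d_0/2}$. The exponents add to $e-V+1$. ∎

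*Lemma 4:* Consider a connected component of a network, with no slots, $e$ edges and $t$ legs. Its Frobenius norm is at most

- $2^e\mu^{t/2}$, if it contains the root;
- $2^ep$, if it does not contain the root and $t=0$;
- $2^e\sqrt p\,\mu^{(t-1)/2}$, if it does not contain the root and $t>0$.

*Proof:* Expand each $\mathbf I-\mathbf P$. In each of the $2^e$ terms, delete the $\mathbf I$ edges and merge their ends. The result is a connected graph with $V'$ vertices and $e'\ge V'-1$ edges of type $\mathbf P$. Every vertex other than the root still has even degree, counting legs.

A graph whose degrees are all even has no bridge. The second case therefore follows from Lemma 3 by summing over the fixed index.

In the other two cases, the squared norm is the graph sum obtained by taking the graph and its conjugate copy and joining corresponding legs by $\mathbf P$ edges. If there is a root, identify its two copies, which carry the same fixed index. The doubled graph is connected and has even degrees.

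With a root, the exponent in Lemma 3 is $(2e'+t)-(2V'-1)+1\ge t$. Without a root, it is $(2e'+t)-2V'+1\ge t-1$, and the sum over the fixed index adds a factor $p$. ∎

### D. The Main Estimate

Put $K=64$ and $w=K\sqrt\omega$. For small $c$,

$$\mu\le w^2\le1,\qquad D/w^4\le p/K^4,\qquad\sqrt D\,w\le K\sqrt c.\tag{15}$$

The *size* $t$ of a connected component is its total number of slots and legs. Give the root component the weight $w^t$. Every other component has even size, and we give it the weight

$$F(0)=p,\qquad F(2)=K\sqrt p,\qquad F(t)=\sqrt{p/D}\;w^{t-2}\quad(t\ge4).$$

For a network with $e$ edges, let $W(\mathcal N)$ be $2^e$ times the product of its component weights.

*Lemma 5:* If $\mathcal N$ has $a$ slots, $d\ge0$ and $a+d\le D+1$, then

$$\|\langle\mathcal N\rangle\|_d\le W(\mathcal N).$$

*Proof:* We use induction on $d$ and, for fixed $d$, on $a$. If $a=0$, then $\langle\mathcal N\rangle=\mathcal N$. The claim follows from Lemma 4, since $\mu\le w^2$ and $D\mu\le1$.

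Let $a\ge1$, so that $d\le D$, and put $p_0=\dim\ker\mathbf P\ge(1-\mu)p$. For every polynomial $G$ in the $\mathbf r_l$ and $\bar{\mathbf r}_l$, and every index $l_0$, we have the Schwinger–Dyson equation

$$p_0E[\mathbf r_{l_0}G]=\sum_l(\mathbf I-\mathbf P)_{ll_0}E\big[(\mathbf I-\mathbf P)\nabla_{\bar{\mathbf r}_l}G\big]-\sum_lE\big[\mathbf r_l\,(\mathbf r_{l_0}\cdot\nabla_{\mathbf r_l})G\big].\tag{16}$$

To verify it, let $\mathbf X$ be a matrix acting on $\ker\mathbf P$, and consider the operator

$$\sum_l\big[(\mathbf X\mathbf r_l)\cdot\nabla_{\mathbf r_l}-(\mathbf X^T\bar{\mathbf r}_l)\cdot\nabla_{\bar{\mathbf r}_l}\big].$$

It maps every polynomial to one with zero mean. This holds for skew-Hermitian $\mathbf X$ by Haar invariance, and then for all $\mathbf X$ by complex linearity. Take an orthonormal basis $\{\mathbf v_h\}$ of $\ker\mathbf P$. Apply the operator with $\mathbf X=\mathbf v_h\mathbf v_{h'}^H$ to $(\mathbf v_h^H\mathbf r_{l_0})G$, multiply by $\mathbf v_{h'}$, and sum over $h,h'$. Since $\mathbf r_l^H\mathbf r_{l_0}=(\mathbf I-\mathbf P)_{ll_0}$, this gives (16).

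Select a slot of $\mathcal N$ and call its tensor position $1$. We assume that its sign is $+$. For the other sign, the conjugate of (16) gives the same argument. Apply (16) coefficientwise, with $G$ equal to $e^\Phi$ times the remaining factors. Then sum over the indices and divide by $E[e^\Phi]$. This writes $p_0\langle\mathcal N\rangle$ as a sum of four kinds of terms. We abbreviate $W=W(\mathcal N)$.

*1) The last sum in (16) differentiates another $+$ slot.* The result is $-\langle\mathcal N\rangle$ with two positions exchanged. These terms have total norm at most $D\|\langle\mathcal N\rangle\|_d$.

*2) The first sum differentiates a $-$ slot, in position $u$.* The result is $J_u\langle\mathcal N_u\rangle$, where $\mathcal N_u$ replaces the two slots by an edge. The induction hypothesis applies to $\mathcal N_u$. The ratio $W(\mathcal N_u)/(2W)$ is as follows.

| Location of the two slots | Ratio | Number of such $u$ |
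|---|---|---|
| Different components | $\le1$ | $\le D$ |
| Root component, or one other component of size $\ge6$ | $w^{-2}$ | $\le D$ |
| One non-root component of size $4$ | $K\sqrt D/w^2$ | $\le3$ |
| One non-root component of size $2$ | $\sqrt p/K$ | $\le1$ |

The first row uses $w^{t-2}\le F(t)$ and $F(t+t'-2)\le F(t)F(t')$ for even $t,t'\ge2$. The first two rows together contain at most $D$ positions. By (14) and (15), the sum of these terms has squared norm at most

$$2p\cdot4W^2\Big(\frac D{w^4}+\frac{3K^2D}{w^4}+\frac p{K^2}\Big)\le\frac{40p^2W^2}{K^2}\le\Big(\frac{pW}8\Big)^2.$$

*3) The first sum differentiates a term of degree $m$ in $\Phi$.* Expand each $\mathbf q_l$ as $\mathbf b_l+\mathbf r_l$. The result is a linear combination of terms

$$\sum_n\boldsymbol\xi_n\otimes\langle\mathcal N'\rangle[\boldsymbol\xi_n^{m-1}],$$

each followed by a map of norm at most $1$ in position $1$. The magnitudes of the coefficients sum to at most $m2^{m-1}B_0^m\le B^m$.

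In $\mathcal N'$, the selected slot has become an edge to a new vertex with $m$ ports. The size of its component grows by $m-2$, so $W(\mathcal N')\le2w^{m-2}W$.

Only $m\le d$ contributes, and only through the part of $\langle\mathcal N'\rangle$ of degree at most $d-m$. Since $\mathcal N'$ has at most $a+m$ slots, the induction hypothesis applies. By (11) and (13), the contribution of degree $m$ has norm at most

$$2\sqrt{3p}\,B^m\Lambda_{m-1}w^{m-2}W.$$

*4) The last sum differentiates a term of degree $m$ in $\Phi$.* The result is a combination of terms $\sum_n\langle\mathcal N'\rangle[\boldsymbol\xi_n^m]$, with the same bound on the coefficients. Now $\mathcal N'$ is $\mathcal N$ together with a new isolated vertex with $m$ ports. One new slot occupies position $1$. The other $m-1$ new ports and the selected slot are contracted with $\boldsymbol\xi_n$.

Here $W(\mathcal N')=F(m)W$, and the induction hypothesis applies as in 3). By (11) and (12), this contribution has norm at most

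$$B^m\sqrt D\,\Lambda_{m-1}F(m)W=\sqrt p\,B^m\Lambda_{m-1}w^{m-2}W.$$

For $4\le m\le D$, we have $\Lambda_{m-1}^2\le(6\Omega+D^4)D^{m-4}$. The terms of kinds 3) and 4) therefore have total norm at most

$$5pW\,B^4\sqrt{\frac{(6\Omega+D^4)w^4}{p}}\ \sum_{m\ge4}\big(B\sqrt D\,w\big)^{m-4}.\tag{17}$$

By (9), the fraction under the root is at most $K^4(6c+c^4)$. Together with (15), this makes (17) at most $pW/8$ for small $c$.

Collecting the four kinds gives $(p_0-D)\|\langle\mathcal N\rangle\|_d\le pW/4$. Since $p_0-D\ge p/2$, the induction is complete. ∎

*Proof of Proposition 1:* Apply Lemma 5 to a root with one slot. This gives $\|\langle\mathbf r_i\rangle\|_D\le w$. Since $\mathbf b_i$ is known and $\|\mathbf r_i\|^2\ge1-\mu$, Lemma 1 gives the channel bound.

The series $R^{(n)}$ in (10) is a sum over $h\ge1$ of terms $\langle\mathcal N\rangle[\boldsymbol\xi_n^h]$, where $\mathcal N$ is a single root with $h$ ports, each a slot or a leg. For each $h$, the magnitudes of the coefficients sum to at most $\sigma B^{h+1}$. Since $\Omega\ge p\ge D^2$, we have $\Lambda_h^2\le2\Omega D^{h-1}$ for $h\le D$. Lemma 5 with $d=D-h$ and (11) give

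$$\Big(\sum_n\|R^{(n)}\|_D^2\Big)^{1/2}\le\sigma\sum_{h=1}^DB^{h+1}\Lambda_hw^h\le C\sqrt\Omega\,w.$$

By symmetry, all $\Omega$ terms on the left are equal. Thus $\|R^{(n)}\|_D\le Cw$, and Lemma 1 gives the symbol bound. ∎

### E. Arbitrary Pilots

We now prove Theorem 3. A pilot design may favor some sources, so we first remove those.

For a set $\mathcal I$ of sources, let $\mathbf S_{\mathcal I}$ consist of the corresponding rows of $\mathbf S_0$. Put

$$\lambda=p^{-7},\qquad\mathbf G_{\mathcal I}=\lambda\mathbf I+\mathbf S_{\mathcal I}^H\mathbf S_{\mathcal I},\qquad\mu=\frac{8(A+4)k\log p}{\varepsilon p}.$$

Start with all sources in $\mathcal I$. As long as some row $\mathbf a$ of $\mathbf S_{\mathcal I}$ has $\mathbf a\mathbf G_{\mathcal I}^{-1}\mathbf a^H>\mu/2$, delete that source.

Each deletion multiplies $\det\mathbf G_{\mathcal I}$ by less than $1-\mu/2$. The determinant always lies between $\lambda^k$ and $(\lambda+p^{2A})^k$. The number of deletions is therefore at most

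$$(2k/\mu)\log(1+p^{2A+7})\le\varepsilon p/2.$$

For the final set $\mathcal I$, let $\mathbf P$ project onto the left singular vectors of $\mathbf S_{\mathcal I}$ with singular value at least $\sqrt\lambda$. Then $\mathbf P\preceq2\mathbf S_{\mathcal I}\mathbf G_{\mathcal I}^{-1}\mathbf S_{\mathcal I}^H$, and hence

$$P_{ll}\le\mu,\qquad\|(\mathbf I-\mathbf P)\mathbf S_{\mathcal I}\|_F\le\sqrt{k\lambda}\le p^{-3}.\tag{18}$$

Let $\mathbf Q_{\mathcal I}$ consist of the retained columns. Condition on the deleted columns and on $\mathbf Q_{\mathcal I}\mathbf P$. Choose an isometry $\boldsymbol\Gamma$ onto the orthogonal complement of the deleted columns, depending only on this information, with $\boldsymbol\Gamma\mathbf P=\mathbf Q_{\mathcal I}\mathbf P$. By Haar invariance,

$$\mathbf Q_{\mathcal I}=\boldsymbol\Gamma(\mathbf P+\mathbf U),$$

with $\mathbf U$ Haar unitary on $\ker\mathbf P$.

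Condition also on the components of all observations along the deleted columns. They are independent of $\mathbf U$, the retained symbols and the remaining noise. The data $\boldsymbol\Gamma^H\mathbf y(n)$ now follow the model of Proposition 1, in dimension $|\mathcal I|\ge p/2$.

What remains of the pilot observation is

$$\mathbf Y'=\boldsymbol\Gamma^H\mathbf Y_0-\mathbf P\mathbf S_{\mathcal I}=\mathbf U\mathbf S_{\mathcal I}+\sigma\boldsymbol\Gamma^H\mathbf Z_0.$$

Given $\mathbf Y'$, the density of $\mathbf U$ with respect to Haar measure is proportional to

$$\exp\big(2\operatorname{Re}\operatorname{tr}(\mathbf Y'^H\mathbf U\mathbf S_{\mathcal I})/\sigma^2\big).$$

By Markov's inequality, $\|\mathbf Y'\|_F\le p^2$ with probability $1-O(p^{-2})$. On this event, (18) shows that the exponent is $O(1/p)$ uniformly in $\mathbf U$. The density is therefore at least $1-O(1/p)$.

Once $\mathbf Y'$ and the receiver's own randomness are also fixed, the outputs are polynomials of degree at most $D$ in the remaining data. Squared errors are nonnegative, so their conditional means are at least $1-O(1/p)$ times their means under Haar measure. Applying $\boldsymbol\Gamma^H$ to a channel error does not increase its norm.

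We have $\omega=\mu+\sqrt{D/|\mathcal I|}\le C_{A,\varepsilon}\rho$. For small $c_{A,\varepsilon}$, Proposition 1 therefore applies to every retained source. Both average errors are at least

$$(1-\varepsilon/2)\big(1-O(1/p)\big)(1-C\omega).$$

Since $p^{-1/2}\le\rho\le c_{A,\varepsilon}$, this is at least $1-\varepsilon$ when $c_{A,\varepsilon}$ is small enough. This proves Theorem 3. ∎

## VI. Examples

*Pilot budgets.* Suppose that the channel stays constant for $\Omega=p^\beta$ samples, where $1<\beta<2$. By Theorem 1, the threshold number of pilots for low-degree receivers is $p^{(3-\beta)/2}$, up to a factor $p^{o(1)}$. For example, a window of length $p^{3/2}$ calls for about $p^{3/4}$ pilots. As $\beta$ increases to $2$, the pilot exponent decreases only to $1/2$. For every $\beta>2$, Theorem 2 shows that $O(\log^4p)$ pilots suffice. The pilot exponent thus jumps from $1/2$ to $0$ at $\beta=2$.

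*Rayleigh fading.* The symbol bound of Theorem 3 extends to any random $q\times p$ channel $\mathbf H$ whose distribution is invariant under right multiplication by unitary matrices, in the form

$$\mathcal E_{\rm sym}\ge(1-\varepsilon)\Pr(\|\mathbf H\|\le1).$$

Indeed, $\mathbf H$ has the distribution of $\mathbf H'\mathbf Q$, where $\mathbf H'$ is a copy of $\mathbf H$ independent of $\mathbf Q$. When $\|\mathbf H'\|\le1$, multiply the observations (2) by $\mathbf H'$ and add independent Gaussian noise of covariance $\sigma^2(\mathbf I-\mathbf H'\mathbf H'^H)$. This simulates the channel $\mathbf H$ without raising the degree of a receiver.

For i.i.d. $\mathcal{CN}(0,1/(9q))$ entries with $q\ge p$, the probability tends to $1$. The constant $9$ only rescales $\sigma$. We have proved achievability for unitary channels only.

*Unlimited computation.* For square QAM, the data follow a real independent component model in dimension $2p$ with an orthogonal mixing matrix. The components are the real and imaginary parts of the noisy symbols, which have nonzero kurtosis. By [3, Theorem 2.3], $\Omega\ge Cp$ samples determine all columns with error $O(\sqrt{p/\Omega})$, up to order and phase, with high probability.

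Random QPSK pilots remove these ambiguities. For unit-norm estimates $\hat{\mathbf q}$ computed from the data alone, standard concentration bounds give

$$\hat{\mathbf q}^H\mathbf Y_0\mathbf S_0^H\mathbf e_l/k=\hat{\mathbf q}^H\mathbf q_l+O\big(\sqrt{(\log p)/k}\big)$$

for all estimates and all $l$, with high probability, when $k=\lceil p^\alpha\rceil$. Thus, for $1<\beta<\beta^*$, the burst determines the channel although low-degree receivers cannot estimate it.

## VII. Conclusion

We determined the window length exponent for semi-blind separation by low-degree polynomial receivers, under the following assumptions.

- The symbols are i.i.d., bounded and invariant under quarter turns, with nonzero kurtosis.
- The channel is Haar unitary, and the Gaussian noise has a fixed positive level.
- There are $k=p^\alpha$ pilots of polynomially bounded power, with $0<\alpha<1$.

The threshold is $\min\{p^2,p^3/k^2\}$, up to a factor $p^{o(1)}$. Fourier pilots and a cumulant iteration attain it, and no other pilot design or power allocation improves its exponent.

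The exact logarithmic factors, the noiseless case, and a matching algorithm for Rayleigh channels are not settled here.
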